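# The Error Plateau of Sketched ALS Refinement of Low Rank Approximation: Its Exact Worst Case Height and a Universal Rate of Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a low rank approximation is refined by Alternating Least Squares and every least squares problem is compressed by a fresh sketch of size $d$, the error levels off above the optimum. In the tests of Luan and Pan it levels off at about $1.07$ times the optimum for every input and every initialization. We ask what determines this plateau. For Gaussian sketches and target rank $r$ we find its exact worst case height over all real matrices, together with an extremal family of matrices. We also prove that the iterates converge in distribution from every start, at the rate $(d-r)/(d-r+2)$ per half-step. This rate is the best possible, and our bound involves neither the size nor the singular values of the matrix. Averaging the iterates recovers the leading singular subspaces exactly. For leverage score sampling we compute the plateau to first order in $1/d$. Averaged over the two half-steps, it does not depend on the matrix.

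**Abbreviations and Pointers**

- ALS: Alternating Least Squares. LLSP: Linear Least Squares Problem. LRA: low rank approximation.
- $r$ is the target rank, $d$ is the sketch size, and $p:=d-r$.
- $\rho:=p/(p+2)$ is the rate of convergence (Thm. 4.1).
- $\kappa:=1+r/(p-1)$ is the loss factor of one sketched LLSP (Thm. 2.1).
- $c^*$ is the worst case constant (Eqn. (5.1)).
- $\sigma_j$ is the $j$th largest singular value of $M$, and $\lambda_j:=\sigma_j^2$.
- $\bar\sigma^2:=\sum_{j>r}\lambda_j$ is the optimal squared Frobenius error.

## 1 Introduction

### 1.1 Sketched ALS refinement: motivation and the question

Given $M\in\mathbb R^{m\times n}$ and a crude left factor $A_0\in\mathbb R^{m\times r}$, Luan and Pan [LP] refine an LRA by the iterations

$$B_{t+1}:=(G_tA_t)^+G_tM,\qquad A_{t+1}:=MH_t(B_{t+1}H_t)^+,\qquad t=0,1,\dots\tag{1.1}$$

The sketches $G_t\in\mathbb R^{d\times m}$ and $H_t\in\mathbb R^{n\times d}$ are drawn afresh at every step. They either sample rows and columns by leverage scores [LP, Alg. 5.1] or are Gaussian [LP, Sec. 6.4].

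Table 6.1 of [LP] covers five matrices and two initializations, with $d=15r$. The initial ratios $\|M-A_0B_0\|_F/\bar\sigma$ range from about $2$ to about $1700$. After five iterations all ten ratios lie between $1.068$ and $1.083$. The authors observe that the errors stabilize and ask for formal support. It seems to have gone unremarked that they stabilize at nearly the same level. This suggests our question:

*How high is the plateau of iterations (1.1), and can a bad matrix or a bad start raise it or delay its arrival?*

### 1.2 Gaussian sketches

For Gaussian sketches we answer this with no assumption on the spectral gap or on the quality of $A_0$.

**Height (Thm. 5.1).** For $p\ge2$ the limit $\mathcal R(M):=\lim_t\mathbb E\|M-A_tB_t\|_F^2/\bar\sigma^2$ exists, and

$$\min_M\mathcal R(M)=\kappa,\qquad \sup_M\mathcal R(M)=\kappa(1+c^*).$$

Here $c^*$ is the maximum of an explicit function of one variable, and $c^*=(r+O(\sqrt r))/(p-1)$ for $p\ge r$. As the trailing singular values tend to zero, $\mathcal R(M)\to\kappa^2$. For $r=10$ and $d=150$ this is a root mean square ratio of $149/139\approx1.072$.

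**Time (Thm. 4.1).** The distribution of $A_tB_t$ is within $r\sqrt{2p}\,\rho^{2t-4}$ of its limit in total variation. Thus $O(d\log d)$ iterations suffice for every matrix, even if $A_0$ is orthogonal to the leading singular subspace. The rate $\rho$ is sharp.

**Averaging (Cor. 5.1).** For a fixed $d\ge r+2$, the average of the iterates converges to a matrix with the same singular vectors as $M$, in the same order.

### 1.3 Leverage score sampling

Gaussian sketches read all of $M$. No algorithm that reads only a small fraction of the entries can be accurate for all matrices and starts [LP, Example 2.1]. For sampling we prove a more limited, asymptotic result (Thm. 6.1). If $\sigma_r>\sigma_{r+1}$ and mild nondegeneracy conditions hold, then the squared error ratio, averaged over the two half-steps, is $1+2r/d$ in the mean, to first order in $1/d$.

### 1.4 Related Works

The Main Theorem of [LP] bounds a principal angle. It assumes that $\sigma_{r+1}\le\sigma_r/2$ and that the start is within principal angle distance $1/2$, and its failure probability grows with $t$. The analysis of the noisy power method in [HP14] also depends on a gap.

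Gap-free bounds are known for exact ALS from a random start [STT17] and for the power method applied to one fixed sketch [CD26]. The latter bounds concern an output of rank $O(r)$ and have unspecified constants. Epperly and Webber [EW26] found the sharp constants for a single sketched LLSP, the randomized SVD, and the generalized Nyström approximation. Thm. 5.1 is a result of that kind for the entire iteration, where repeated use of the one-step formula only gives a factor $\kappa^{2t}$. For $p=2$ our constants are those known for volume sampling [DRVW06, ZO18].

Iterations (1.1) apply a product of random matrices to a subspace. The general theory of such products gives exponential convergence at a rate depending on their distribution [BL85]. See [MTW08] for other explicit invariant measures and [DDS22] for error estimates under gap assumptions. The idea of studying such products through a Möbius invariant Sobolev seminorm appears in [DKW19], for $2\times2$ complex matrices. We use the classical Douglas integral [D31] on every projective line of a real Grassmannian.

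### 1.5 Organization of the paper

Sec. 2 collects background, and Sec. 3 identifies the stationary distribution. We prove convergence in Sec. 4 and our Main Theorem in Sec. 5. Sec. 6 treats sampling, Sec. 7 compares our formulas with the tests of [LP], and Sec. 8 concludes. The Appendix estimates $c^*$.

## 2 Background

Throughout, $q:=\operatorname{rank}(M)>r$, $M=U\Sigma V^T$ is a compact SVD, and $\Lambda:=\Sigma^2$. We write $[X]$ for the range of $X$, and $\mathbb G$ for the set of $r$-dimensional subspaces of $\mathbb R^q$. A *Gaussian* matrix has independent standard normal entries, and $\varphi$ denotes its density. If $G$ is $k\times r$ Gaussian and $k\ge r$, then $G^TG$ has the Wishart density, proportional to $\det(S)^{(k-r-1)/2}e^{-\operatorname{tr}S/2}$ [M82].

For any sketch $G$ with $\operatorname{rank}(GA)=r$, the normal equations give

$$(GA)^+GM=(W^TA)^{-1}W^TM,\qquad W:=G^TGA.\tag{2.1}$$

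**Theorem 2.1** ([BP20]; see [EW26, Thm. 2.1]). *Let $A\in\mathbb R^{m\times r}$ have rank $r$, let $G$ be $d\times m$ Gaussian with $d\ge r+2$, and let $B=(GA)^+GM$. Then $\mathbb EB=A^+M$ and $\mathbb E\|M-AB\|_F^2=\kappa\|M-AA^+M\|_F^2$.*

## 3 Gaussian refinement: the algorithm and its stationary distribution

**Algorithm 3.1.** Refinement of LRA with Gaussian sketches.

- INPUT: $M$, any $A_0\in\mathbb R^{m\times r}$ of rank $r$, and integers $d>r$ and $\tau>0$.
- COMPUTATIONS: For $t=0,\dots,\tau-1$, draw independent Gaussian $G_t$ and $H_t$ and apply (1.1).
- OUTPUT: $A_\tau$ and $B_\tau$.

For $A\in\mathbb R^{N\times r}$ of rank $r$, let $\nu_{[A]}$ be the distribution of $[X]$, where $X\in\mathbb R^{N\times r}$ has density proportional to $|\det(A^TX)|^p\varphi(X)$.

**Lemma 3.1.** *If $G$ is $d\times N$ Gaussian, then $[G^TGA]$ has distribution $\nu_{[A]}$.*

*Proof.* By orthogonal invariance assume $A=\binom{I_r}{0}$. Split $G=(G_1\ G_2)$ and $X=\binom{X_1}{X_2}$ accordingly. The two subspaces are the graphs of $G_2^TG_1(G_1^TG_1)^{-1}$ and $X_2X_1^{-1}$. Given $G_1$ and $X_1$, these matrices have independent centered normal rows, with covariances $(G_1^TG_1)^{-1}$ and $(X_1X_1^T)^{-1}$, respectively. The weight $\det(X_1X_1^T)^{p/2}$ turns the Wishart density with $k=r$ into the one with $k=d$. Hence $X_1X_1^T$ is distributed as $G_1^TG_1$. ∎

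By (2.1) and this lemma, $B_1$ has rank $r$ almost surely. For $t\ge1$ we have $[B_t^T]\subset[V]$ and $[A_t]\subset[U]$. Write

$$\mathcal X_{2t-1}:=[V^TB_t^T],\qquad \mathcal X_{2t}:=[U^TA_t].$$

Since $G_tU$ and $H_t^TV$ are Gaussian, (2.1) and Lemma 3.1 show that $\mathcal X_1,\mathcal X_2,\dots$ is a Markov chain on $\mathbb G$ with transition operator

$$(Pf)(\mathcal A)=\mathbb E f(\Sigma\mathcal W),\qquad \mathcal W\sim\nu_{\mathcal A}.$$

Moreover $B_tM^+A_t=I_r$. Hence $A_tB_t=A_t(B_tM^+A_t)^{-1}B_t$ is a function of $(\mathcal X_{2t-1},\mathcal X_{2t})$.

**Lemma 3.2.** *The chain is reversible with respect to the distribution $\mu$ of $[\Sigma Y]$, where $Y\in\mathbb R^{q\times r}$ has density proportional to $\det(Y^T\Lambda Y)^{p/2}\varphi(Y)$.*

*Proof.* Let $(X,Y)$ have density proportional to

$$|\det(X^T\Sigma Y)|^p\varphi(X)\varphi(Y).\tag{3.1}$$

Given $Y$, we have $[X]\sim\nu_{[\Sigma Y]}$. Thus $([\Sigma Y],[\Sigma X])$ is a step of the chain, and this pair is exchangeable. For Gaussian $X$, the matrix $X^T\Sigma Y$ is an $r\times r$ Gaussian matrix times $(Y^T\Lambda Y)^{1/2}$, which gives the marginal density of $Y$. ∎

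We write $L_\infty:=U\Sigma X(Y^T\Sigma X)^{-1}Y^T\Sigma V^T$ for the LRA defined by a pair with density (3.1).

## 4 Linear convergence for all inputs

Multiplication by $\Sigma$ can stretch distances in $\mathbb G$ by an arbitrarily large factor. We therefore measure functions in a seminorm that no invertible matrix can change, and show that the sketching noise contracts it.

### 4.1 An invariant seminorm

For a bounded measurable $\pi$-periodic function $g$ with Fourier series $\sum_l\hat g_le^{2il\theta}$, write

$$|g|_{1/2}^2:=\sum_{l\in\mathbb Z}|l||\hat g_l|^2=\frac1{4\pi^2}\int_0^\pi\!\!\int_0^\pi\frac{|g(\theta)-g(\theta')|^2}{\sin^2(\theta-\theta')}\,d\theta\,d\theta'.\tag{4.1}$$

The equality follows from Parseval's identity and $\int_0^\pi\sin^2(l\theta)/\sin^2\theta\,d\theta=\pi|l|$.

Let $C=(C_0\ v_1\ v_2)\in\mathbb R^{q\times(r+1)}$ have full rank, where $C_0$ has $r-1$ columns. It defines a *line* in $\mathbb G$:

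$$C(\theta):=[\,(C_0\ \ v_1\cos\theta+v_2\sin\theta)\,].$$

For a bounded Borel function $f$ on $\mathbb G$, write $f_C(\theta):=f(C(\theta))$ and $\|f\|_\star:=\sup_C|f_C|_{1/2}$.

**Lemma 4.1.** *The supremum does not change if $C$ is required to have orthonormal columns.*

*Proof.* Take a QR factorization $C=\hat CR$, and let $R_2$ be the trailing $2\times2$ block of $R$. Write $R_2(\cos\theta,\sin\theta)^T=\ell(\theta)(\cos\psi(\theta),\sin\psi(\theta))^T$ with $\ell>0$. Then $f_C=f_{\hat C}\circ\psi$, and

$$|\sin(\psi(\theta)-\psi(\theta'))|=\frac{|\det R_2|\,|\sin(\theta-\theta')|}{\ell(\theta)\ell(\theta')},\qquad \Big|\frac{d\psi}{d\theta}\Big|=\frac{|\det R_2|}{\ell(\theta)^2}.$$

Hence the substitution $\psi$ preserves the integral in (4.1). ∎

### 4.2 Basic estimates

Define $I_p:=\int_0^\pi|\cos\phi|^pd\phi$, $h(\phi):=|\cos\phi|^p/I_p$, and $(\mathcal Tg)(\theta):=\int_0^\pi g(\theta+\phi)h(\phi)\,d\phi$.

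**Lemma 4.2.** *For every $C$ with orthonormal columns there is a random full rank matrix $C'$ such that, for all $f$ and $\theta$,*

$$(Pf)_C(\theta)=\mathbb E\,(\mathcal Tf_{\Sigma C'})(\theta).$$

*Proof.* Write $v(\theta):=v_1\cos\theta+v_2\sin\theta$. Start with a Gaussian $X\in\mathbb R^{q\times r}$. Multiply it on the right by an orthogonal matrix, depending only on $C_0^TX$, so that the last column of $C_0^TX$ vanishes. Call the result $(X_0\ w)$. Then $w$ is a standard Gaussian vector in $[C_0]^\perp$, independent of $X_0$.

This operation preserves both $[X]$ and the weight that defines $\nu_{C(\theta)}$. The weight now factors as

$$|\det(C_0^TX_0)|^p\,|v(\theta)^Tw|^p.$$

After weighting, $X_0$ and $w$ are therefore still independent, and the distribution of $X_0$ does not depend on $\theta$. In polar coordinates,

$$w=\ell\,v(\theta+\phi)+z,$$

where $\ell^2\sim\chi^2_{p+2}$, the angle $\phi$ has density proportional to $|\cos\phi|^p$, the vector $z$ is standard Gaussian in $[C]^\perp$, and all three are independent.

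Without changing this distribution, replace $z$ by $z_1\cos(\theta+\phi)+z_2\sin(\theta+\phi)$, where $z_1,z_2$ are independent copies of $z$. Then $[(X_0\ w)]=C'(\theta+\phi)$ for

$$C':=(X_0\ \ \ell v_1+z_1\ \ \ell v_2+z_2).$$

This matrix has full rank almost surely and is independent of $\phi$, and its distribution does not depend on $\theta$. Multiplying by $\Sigma$ and taking expectations proves the lemma. ∎

**Lemma 4.3.** *The following bounds hold.*

*(a) $|\mathcal Tg|_{1/2}\le\rho|g|_{1/2}$.*

*(b) If $0\le g\le1$, then $|\mathcal Tg|_{1/2}\le p^{1/4}/2$.*

*(c) $\max\mathcal Tg-\min\mathcal Tg\le2\sqrt2\,p^{1/4}|g|_{1/2}$.*

*Proof.* The operator $\mathcal T$ multiplies $\hat g_l$ by $h_l:=\int_0^\pi h(\phi)\cos(2l\phi)\,d\phi$. Integration by parts gives

$$h_0=1,\qquad h_{l+1}=\frac{p-2l}{p+2l+2}\,h_l\quad(l\ge0).$$

Thus $|h_l|$ is nonincreasing for $l\ge0$, and $h_1=\rho$. This proves (a).

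Since $I_p^2\ge I_pI_{p+1}=2\pi/(p+1)\ge\pi/p$, Parseval's identity gives $\sum_{l\in\mathbb Z}h_l^2=\pi\int_0^\pi h^2\le\pi/I_p\le\sqrt{\pi p}$. Hence $\sum_{l\ge1}h_l^2\le\sqrt p$, and by monotonicity $|l|h_l^2\le\sqrt p$. Now (b) follows from $\sum_{l\ne0}|\hat g_l|^2\le1/4$. For (c), apply the Cauchy–Schwarz inequality to $2\sum_{l\ne0}|h_l\hat g_l|$. ∎

### 4.3 The sharp rate

**Theorem 4.1.** *Let $p\ge1$. For every $M$, every $\mathcal A\in\mathbb G$, and every $s\ge2$,*

$$\|P^s(\mathcal A,\cdot)-\mu\|_{TV}\le r\sqrt{2p}\,\rho^{s-2}.\tag{4.2}$$

*Consequently, for every $A_0$ and $t\ge2$, the distributions of $A_tB_t$ and $L_\infty$ are within $r\sqrt{2p}\,\rho^{2t-4}$ in total variation.*

*For no $r$ and $p$ can $\rho$ in (4.2) be replaced by a smaller number, even if the factor in front may depend on $M$.*

*Proof.* Let $0\le f\le1$. Lemmas 4.1–4.3 and the triangle inequality give $\|Pf\|_\star\le p^{1/4}/2$, and then $\|P^{s-1}f\|_\star\le\rho^{s-2}p^{1/4}/2$. By Lemmas 4.2 and 4.3(c), the function $P^sf$ varies by at most $\sqrt{2p}\,\rho^{s-2}$ on each line.

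Any two points of $\mathbb G$ are joined by a chain of at most $r$ lines, obtained by exchanging one basis vector at a time. Since $\mu$ is stationary, (4.2) follows. The claim about $A_tB_t$ is the case $s=2t-2$, started at $\mathcal X_1$.

For sharpness, note that $P$ is self-adjoint on $L^2(\mu)$. By the spectral theorem, a bound (4.2) with rate $\rho'$ implies that $P$ has norm at most $\rho'$ on functions of mean zero.

Take $q=r+1$ and $\Sigma=\operatorname{diag}(\gamma,\dots,\gamma,1,1)$. Under (3.1), the unit normals $x$ and $y$ of $[X]$ and $[Y]$ have joint density proportional to $|x^T\Sigma^{-1}y|^p$. As $\gamma\to\infty$, this converges uniformly to $|x_ry_r+x_{r+1}y_{r+1}|^p$. In the limit, the polar angles $\theta$ of $(x_r,x_{r+1})$ and $\theta'$ of $(y_r,y_{r+1})$ are uniform modulo $\pi$, and their difference has density $h$. Hence the correlation of $\cos2\theta$ and $\cos2\theta'$ tends to $h_1=\rho$, so $\rho'\ge\rho$. ∎

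## 5 The height of the plateau

In this section $p\ge2$ and $k:=p/2$. Let $x$ have the distribution $\mathrm{Beta}(1/2,r/2)$, with density proportional to $x^{-1/2}(1-x)^{r/2-1}$. Define

$$c(u):=\frac{\mathbb E[(1-x)(u+x)^{k-1}]}{\mathbb E[(u+x)^k]},\qquad c(\infty):=0,\qquad c^*:=\max_{0\le u\le\infty}c(u).\tag{5.1}$$

The function $c$ is continuous on $[0,\infty]$, and $c(0)=r/(p-1)$. We prove the next lemma in the Appendix.

**Lemma 5.1.** *We have*

$$\frac r{p-1}\le c^*\le\min\Big\{\frac{2r}p,\ \frac{r+\sqrt{2r(1+2r/p)}}{p-1}\Big\},$$

*and the first inequality is strict for $p\ge4$.*

### 5.1 Reduction to one variable

For $\mathcal X\in\mathbb G$ with orthogonal projector $\Pi$, define the *excess*

$$\mathcal E(\mathcal X):=\|(I-\Pi)\Sigma\|_F^2-\bar\sigma^2\ge0.$$

**Lemma 5.2.** *The ratio $\mathbb E_\mu\mathcal E/\bar\sigma^2$ is an average of values of $c$, and hence is at most $c^*$. Furthermore:*

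*(a) it equals $c(\lambda/(1-\lambda))$ if $q=r+1$ and $\Lambda=\operatorname{diag}(1,\dots,1,\lambda)$ with $0<\lambda\le1$;*

*(b) it tends to $c(0)$ if $\sigma_{r+1}\to0$ while $q$ and $\sigma_1,\dots,\sigma_r$ stay fixed.*

*Proof.* Let $Y$ be $q\times r$ Gaussian, with rows $y_i$ and top $r\times r$ block $Y_1$. Write $\Lambda_1:=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$, $S:=Y^T\Lambda Y$, $F:=(\det S)^k$, and $\mathcal E:=\mathcal E([\Sigma Y])$. By Lemma 3.2, $\mathbb E_\mu\mathcal E=\mathbb E[F\mathcal E]/\mathbb EF$.

**Step 1: one term for each trailing singular value.** Since $\Pi=\Sigma YS^{-1}Y^T\Sigma$, we have $\mathcal E=\operatorname{tr}\Lambda_1-\sum_{i\le q}\lambda_i^2y_iS^{-1}y_i^T$. It follows that

$$\mathcal E=\sum_{j>r}\lambda_jg_j,\qquad g_j:=y_jY_1^{-1}(\Lambda_1-\lambda_jI)Y_1S^{-1}y_j^T.$$

Indeed, $\sum_{j>r}\lambda_jy_j^Ty_j=S-Y_1^T\Lambda_1Y_1$, and

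$$\operatorname{tr}\big(Y_1^{-1}\Lambda_1Y_1S^{-1}(S-Y_1^T\Lambda_1Y_1)\big)=\operatorname{tr}\Lambda_1-\sum_{i\le r}\lambda_i^2y_iS^{-1}y_i^T.$$

**Step 2: each term is a derivative.** Fix $j>r$. The range of $\binom{Y_1}{y_j}$ is a uniformly distributed hyperplane of $\mathbb R^{r+1}$. Write its unit normal as $\binom{-\omega\sin\phi}{\cos\phi}$, where $\|\omega\|=1$ and $0<\phi<\pi/2$, and put $D:=I-(1-\cos\phi)\omega\omega^T$. The columns of $\binom{D}{\omega^T\sin\phi}$ form an orthonormal basis of the hyperplane, so the polar decomposition gives

$$Y_1=DQR,\qquad y_j=\sin\phi\;\omega^TQR,\qquad R:=(Y_1^TY_1+y_j^Ty_j)^{1/2}.$$

Here $Q$ is a Haar orthogonal matrix and $x:=\cos^2\phi\sim\mathrm{Beta}(1/2,r/2)$. The variables $x,\omega,Q,R$ and the remaining rows of $Y$ are independent.

With $\Delta:=\Lambda_1-\lambda_jI\succeq0$ and $S':=\sum_{i>r,\,i\ne j}\lambda_iy_i^Ty_i$, we have

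$$S=RQ^T(\lambda_jI+D\Delta D)QR+S'.$$

Since $\partial_\phi D=-\sin\phi\,\omega\omega^T$, we obtain $\partial_\phi\log\det S=-2\omega^T\Delta Y_1S^{-1}y_j^T$. Also $y_jY_1^{-1}=\omega^T\tan\phi$ and $(1-x)\partial_x=-\frac12\tan\phi\,\partial_\phi$. Therefore

$$Fg_j=\tfrac1k(1-x)\,\partial_xF.\tag{5.2}$$

**Step 3: averaging over $Q$.** The matrix $D\Delta D$ is orthogonally similar to

$$\Delta^{1/2}D^2\Delta^{1/2}=\Delta^{1/2}(I-\omega\omega^T)\Delta^{1/2}+x\,\Delta^{1/2}\omega\omega^T\Delta^{1/2}.$$

The coefficient of $x$ is positive semidefinite of rank at most one. Hence

$$\det\big(RQ^T(\lambda_jI+\Delta^{1/2}D^2\Delta^{1/2})QR+S'\big)=a_j+b_jx,\tag{5.3}$$

where $a_j>0$ and $b_j\ge0$ do not depend on $x$. Haar invariance gives $\mathbb E_QF=\mathbb E_Q(a_j+b_jx)^k$ for every $x$. Differentiating this identity and using (5.2), we get

$$\mathbb E_Q[Fg_j]=\mathbb E_Q\big[b_j(1-x)(a_j+b_jx)^{k-1}\big].$$

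**Step 4: summation.** The individual terms $Fg_j$ need not be integrable, so we restrict them to the event $\Omega_\eta:=\{|\det Y_1|>\eta\}$. There they are bounded by a polynomial in $\|Y\|_F$, because $k\ge1$. For each $j$ this event does not involve $Q$, since $|\det Y_1|=\sqrt x\det R$. Thus

$$\mathbb E[1_{\Omega_\eta}F\mathcal E]=\sum_{j>r}\lambda_j\,\mathbb E\big[1_{\Omega_\eta}b_j(1-x)(a_j+b_jx)^{k-1}\big].$$

All integrands here are nonnegative, so we may let $\eta\to0$. Integrating over $x$ first, and using $\mathbb EF=\mathbb E(a_j+b_jx)^k$, we arrive at

$$\mathbb E_\mu\mathcal E=\sum_{j>r}\lambda_j\,\frac{\mathbb E[c(a_j/b_j)\,(a_j+b_jx)^k]}{\mathbb E[(a_j+b_jx)^k]}.$$

This proves the first claim. In case (a), the determinant (5.3) equals $(\det R)^2(\lambda+(1-\lambda)x)$. In case (b), $a_j\to0$ and $b_j\to(\det R)^2\det\Lambda_1>0$, and dominated convergence applies. ∎

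### 5.2 Main Theorem: the exact worst case error

**Theorem 5.1.** *Apply Alg. 3.1 with $d\ge r+2$. Then the limit*

$$\mathcal R(M):=\lim_{t\to\infty}\mathbb E\|M-A_tB_t\|_F^2/\bar\sigma^2$$

*exists, does not depend on $A_0$, and has the following properties.*

*(i) For any $m,n>r$, over all $m\times n$ matrices of rank exceeding $r$,*

$$\min_M\mathcal R(M)=\kappa,\qquad\sup_M\mathcal R(M)=\kappa(1+c^*).$$

*Both values are unchanged if $M$ is restricted to matrices of rank $r+1$ with $\sigma_1=\dots=\sigma_r$.*

*(ii) $\mathcal R(M)\to\kappa^2$ as $\sigma_{r+1}\to0$ with $q$ and $\sigma_1,\dots,\sigma_r$ fixed.*

*(iii) For all $t\ge2$ and $\epsilon>0$,*

$$\operatorname{Prob}\big\{\|M-A_tB_t\|_F^2>(1+\epsilon)\bar\sigma^2\big\}\le\frac{\kappa(1+c^*)-1}{\epsilon}+r\sqrt{2p}\,\rho^{2t-4}.$$

*Proof.* Thm. 2.1, applied to $M^T$ and $B_t^T$, gives

$$\mathbb E\|M-A_tB_t\|_F^2=\kappa\big(\bar\sigma^2+\mathbb E\,\mathcal E(\mathcal X_{2t-1})\big).$$

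Since $\mathcal E$ is bounded, Thm. 4.1 yields

$$\mathcal R(M)=\kappa\big(1+\mathbb E_\mu\mathcal E/\bar\sigma^2\big)=\mathbb E\|M-L_\infty\|_F^2/\bar\sigma^2.$$

Claims (i) and (ii) now follow from Lemma 5.2, because $\lambda/(1-\lambda)$ ranges over $(0,\infty]$. For (iii), apply Markov's inequality to the nonnegative variable $\|M-L_\infty\|_F^2/\bar\sigma^2-1$, and then use Thm. 4.1. ∎

**Remark 5.1.** One might guess that each half-step costs a factor $\kappa$, so that $\mathcal R(M)\le\kappa^2$. By Lemma 5.1 this is false for every $p\ge4$. It is true for $p=2$, where $\kappa^2=(r+1)^2$ is the constant of [ZO18] for cross approximations drawn with probability proportional to the squared volume.

### 5.3 Averaging the iterates

**Corollary 5.1.** *Under the assumptions of Thm. 5.1, almost surely*

$$\frac1\tau\sum_{t=1}^\tau A_tB_t\to U\operatorname{diag}(w_i\sigma_i)V^T,\qquad\text{where } w_1\ge\dots\ge w_q>0.$$

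*In particular, if $\sigma_r>\sigma_{r+1}$, then the leading $r$-dimensional singular subspaces of these averages converge to those of $M$.*

*Proof.* The chain of pairs $(\mathcal X_{2t-1},\mathcal X_{2t})$ is uniformly ergodic by Thm. 4.1, and $L_\infty$ is integrable. By the strong law for such chains [MT09, Thm. 17.0.1], the averages converge to $\mathbb EL_\infty$. By Thm. 2.1 this equals $U\Sigma(\mathbb E_\mu\Pi)V^T$.

Changing the signs of rows of $Y$ preserves its density, so $\mathbb E_\mu\Pi$ is diagonal. Its diagonal entries are

$$w_i=\frac1k\,\frac{\partial\log\mathbb EF}{\partial\log\lambda_i}>0.$$

By the Cauchy–Binet formula and Hölder's inequality, $\log\mathbb EF$ is a convex function of $(\log\lambda_i)_i$. It is also symmetric, so its partial derivatives are ordered as its arguments are. ∎

## 6 The plateau of leverage score sampling

Now let $G_t$ in (1.1) have $d$ independent rows $e_a^T/\sqrt{d\pi_a}$. The index $a$ is drawn with probability $\pi_a:=\|e_a^T\hat A\|^2/r$, where $\hat A$ is an orthonormal basis of $[A_t]$. Define $H_t^T$ likewise from $B_{t+1}^T$. This is [LP, Alg. 5.1] with exact leverage scores and $d$ samples.

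Complete $U$ and $V$ to orthogonal matrices $(U_1\ U_2)$ and $(V_1\ V_2)$, where $U_1$ and $V_1$ have $r$ columns.

**Theorem 6.1.** *Fix $M$ and $A_0$ such that $\sigma_r>\sigma_{r+1}$, neither $U_1$ nor $V_1$ has a zero row, and $U_1^TA_0$ is invertible. Let $d\to\infty$, $t/\log d\to\infty$, and $t/d\to0$. Then*

$$d\Big(\frac{\|M-A_tB_{t+1}\|_F^2}{\bar\sigma^2}-1\Big)\qquad\text{and}\qquad d\Big(\frac{\|M-A_tB_t\|_F^2}{\bar\sigma^2}-1\Big)$$

*converge in distribution to variables with means $2r+\delta$ and $2r-\delta$. Here $|\delta|\le r\lambda_{r+1}/(\lambda_r+\lambda_{r+1})$, and $\delta=0$ if $M$ is symmetric.*

*Proof.* Give a left factor $A$ the coordinates $K(A):=U_2^TA(U_1^TA)^{-1}$, indexed by $j>r\ge i$. Do the same for right factors, using $V_1$ and $V_2$. Let $K_0,K_1,K_2,\dots$ be the coordinates of $A_0,B_1^T,A_1,\dots$. We describe a half-step from a left factor, the other being symmetric.

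Take the basis $\hat A:=(U_1+U_2K_s)(I+K_s^TK_s)^{-1/2}$, and put $W:=G^TG\hat A$ and $\Xi_s:=K(W)-K_s$. By (2.1),

$$K_{s+1}=\mathcal D(K_s+\Xi_s),\tag{6.1}$$

where $\mathcal D$ multiplies the entry $(j,i)$ by $\sigma_j/\sigma_i$ and sets the rows $j>q$ to zero. The norm of $\mathcal D$ is $\vartheta:=\sigma_{r+1}/\sigma_r<1$.

**Stability.** Given the past, $W-\hat A$ is a mean of $d$ independent centered matrices, and $\mathbb E\|W-\hat A\|_F^2\le mr/d$. By compactness there are constants $\eta,C>0$ with the following property. If $\|K_s\|_F\le\|K_0\|_F+1$ and $\|W-\hat A\|_F\le\eta$, then $W^T\hat A$ and $U_1^TW$ are invertible, $\|\Xi_s\|_F\le C\|W-\hat A\|_F$, and $\|K_{s+1}\|_F\le\|K_0\|_F+1$.

By Chebyshev's inequality these conditions hold for all $s\le2t$ with probability $1-O(t/d)$. On that event, for $s\ge t$, Eqn. (6.1) gives

$$\sqrt dK_s=o(1)+\sum_{l=1}^s\mathcal D^l\sqrt d\,\Xi_{s-l},$$

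and the terms with $l>l_0$ have expected total norm $O(\vartheta^{l_0})$, uniformly in $d$.

**The limiting noise.** It follows that, during any fixed number of final half-steps, $\hat A\to U_1$ in probability, and the $\pi_a$ tend to positive limits. Moreover $\sqrt d\,\Xi_s=\sqrt d\,U_2^T(W-\hat A)+o_P(1)$. Apply the central limit theorem conditionally, one half-step at a time. The matrices $\sqrt d\,\Xi_s$ converge jointly to independent centered normal matrices. For a left half-step, the entries have variances

$$\alpha_{ji}=r\sum_{a=1}^m\frac{U_{aj}^2U_{ai}^2}{\sum_{i'\le r}U_{ai'}^2},\qquad\text{so that}\quad\sum_{i\le r}\alpha_{ji}=r\quad(r<j\le q).\tag{6.2}$$

The variances $\alpha'_{ji}$ for a right half-step satisfy the same identity. Consequently $\sqrt dK_{2t}$ has a centered normal limit. With $z:=\lambda_j/\lambda_i$, its entries have variances $(z\alpha'_{ji}+z^2\alpha_{ji})/(1-z^2)$.

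**The error.** By (2.1) and the Pythagorean theorem,

$$\begin{aligned}\|M-A_tB_{t+1}\|_F^2&=\|(I-\hat A\hat A^T)M\|_F^2+\|(W^T\hat A)^{-1}(W-\hat A)^T(I-\hat A\hat A^T)M\|_F^2\\&=\bar\sigma^2+\sum_{j,i}(\lambda_i-\lambda_j)(K_{2t})_{ji}^2+\sum_{j,i}\lambda_j(\Xi_{2t})_{ji}^2+o_P(1/d).\end{aligned}$$

So the first variable in the theorem converges in distribution, and its limit has mean

$$\frac1{\bar\sigma^2}\sum_{j,i}\lambda_j\Big(\frac{\alpha'_{ji}+z\alpha_{ji}}{1+z}+\alpha_{ji}\Big)=2r+\delta,\qquad\delta:=\frac1{\bar\sigma^2}\sum_{j,i}\frac{\lambda_j^2\,(\alpha_{ji}-\alpha'_{ji})}{\lambda_i+\lambda_j}.$$

For the second variable, interchange $\alpha$ and $\alpha'$. The bound on $|\delta|$ follows from (6.2). For a symmetric $M$ we can choose the SVD so that $\alpha=\alpha'$. ∎

**Remark 6.1.** Two cancellations remove the matrix from the average of the two means. A small gap $\lambda_i-\lambda_j$ lets more noise accumulate in the entry $(j,i)$, but makes that noise proportionally cheaper. Leverage scores make the total noise in each trailing direction equal to $r$, whatever the singular vectors are.

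## 7 Comparison with the numerical tests

We ran no new experiments. The table evaluates our formulas for $r=10$ and $d=150$. The same figures hold for $r=11$ and $d=165$, used for one input in [LP].

| Quantity | Error ratio |
|---|---|
| Gaussian sketches, lowest plateau $\sqrt\kappa$ | 1.035 |
| Gaussian sketches, small trailing singular values, $\kappa$ | 1.072 |
| Gaussian sketches, highest plateau $\sqrt{\kappa(1+c^*)}$ | below 1.09 |
| Leverage scores, first order value $1+r/d$ | 1.067 |
| Leverage scores, observed after five steps [LP, Table 6.1] | 1.068–1.083 |

The Gaussian entries are root mean squares and are rigorous at this value of $d$. The fourth entry extrapolates Thm. 6.1, which fixes $M$ and lets $d$ grow.

## 8 Conclusions

For ALS with Gaussian sketches, the worst case height of the plateau and the worst case rate of approach are explicit functions of $r$ and $d$. Neither a spectral gap nor a good start is needed to attain these guarantees. For leverage score sampling we have determined only the first order term. A sharp nonasymptotic bound in the superfast range $d\ll\min\{m,n\}$ remains open.

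## Appendix A. Proof of Lemma 5.1

**Lower bound.** Clearly $c^*\ge c(0)$. For $p\ge4$, differentiation of (5.1) gives

$$c'(0)=\frac{r\,\mathbb Ex^{k-1}}{2\,\mathbb Ex^k}\Big(\frac{p-2}{p-3}-\frac p{p-1}\Big)>0.$$

**First upper bound.** For $\psi\in C^1[0,1]$ with $\psi(0)=0$, integration by parts gives

$$2\,\mathbb E[(1-x)\psi'(x)]=\mathbb E[(r-1+1/x)\psi(x)].\tag{A.1}$$

Take $\psi=(u+x)^k-u^k$. By convexity $\psi/x$ is nondecreasing, so Chebyshev's association inequality gives $\mathbb E[\psi/x]\le\mathbb E\psi/\mathbb Ex=(r+1)\mathbb E\psi$. Hence

$$p\,\mathbb E[(1-x)(u+x)^{k-1}]\le2r\,\mathbb E\psi\le2r\,\mathbb E(u+x)^k,$$

that is, $c^*\le2r/p$.

**Second upper bound.** For $r=1$ it follows from the first, and it is trivial if the maximum is at $u=0$. So let $r\ge2$, and let $c:=c^*=c(u)$ for some $0<u<\infty$.

Write $\langle\cdot\rangle$ for expectation under the Beta distribution reweighted by $(u+x)^{k-1}$. Put $\bar x:=\langle x\rangle$ and $y(x):=(1-x)/(u+x)$, so that $c=y(\bar x)$. The logarithmic derivative of $1+c(u)=(1+u)\mathbb E(u+x)^{k-1}/\mathbb E(u+x)^k$ vanishes at the maximum. This gives

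$$(p-2)\langle y\rangle=pc,\tag{A.2}$$

and in particular $p>2$.

Eqn. (A.1) for $\psi=x(u+x)^{k-1}$ reads

$$2(1-\bar x)+(p-2)\langle xy\rangle=(r-1)\bar x+1.$$

By $xy=1-x-uy$, by (A.2), and by $uc=1-\bar x-c\bar x$, the left side equals $pc\bar x$. Therefore

$$v:=pc-r=\frac{1-\bar x}{\bar x},\qquad u=\frac{\bar x(v-c)}c,\qquad1+u=\frac{\bar xv(1+c)}c.\tag{A.3}$$

In particular $v>c$.

Next we show that $\langle(x-\bar x)^2\rangle\le2\bar x^2$. Let $f$ be the reweighted density, and let $f_0$ be the density of $\bar x\chi_1^2$. Since $r\ge2$, the ratio $f/f_0$ is log-concave, so $f\ge f_0$ exactly on an interval, with endpoints $x_1,x_2$. Then $\int(x-x_1)(x-x_2)(f-f_0)\,dx\le0$. The two densities have equal means, and so $\langle x^2\rangle\le3\bar x^2$, as claimed.

Combining this with (A.2) and (A.3), we obtain

$$\frac{2c}{p-2}=\langle y\rangle-y(\bar x)=\frac{1+u}{(u+\bar x)^2}\Big\langle\frac{(x-\bar x)^2}{u+x}\Big\rangle\le\frac{2(1+u)\bar x^2}{u(u+\bar x)^2}=\frac{2c^2(1+c)}{v(v-c)}.$$

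Thus $(v-c)^2\le pc(1+c)\le2r(1+2r/p)$, by the first upper bound. Since $v-c=(p-1)c-r$, the lemma follows. ∎
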